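# Robust treatment rules without a baseline model: monotone criteria fail at every fixed block size, and cosine loss gives the only weakly continuous solution for pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Zhang and Lu (2016) showed that robust regression recovers an optimal individualized treatment rule under an arbitrary baseline, provided the errors are conditionally independent of treatment. We ask what remains possible when the errors may depend on treatment. The contrast of a location criterion is assumed linear, guarantees must be uniform over baselines, and each of $n$ units may supply $m$ independent responses under each treatment.

First, no monotone criterion with bounded bias under $\varepsilon$-contamination can be learned for any fixed $m$. Even with contaminated normal errors, the minimax regret is at least a constant times $m^{-2}(\varepsilon/4)^{2m}$ for every $n$.

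Second, suppose each response law has mass at least $1-\varepsilon>1/2$ in an interval of given length. Then the only weakly continuous criteria that can be learned from matched pairs are phases of the characteristic function. A cosine loss learns them at rate $n^{-1/2}$ when the bound on the contrast is below half a period. No weakly continuous criterion can be learned from an unmatched trial. In the same model, blocks of size of order $\log n$ are necessary and sufficient for root-$n$ estimation under the log-cosh criterion.

Finally, for bounded responses we prove nearly matching bounds on the trade-off between outlier bias and baseline bias.

*Key words and phrases:* A-learning; Breakdown point; Incidental parameters; Optimal individualized treatment rules; Robust regression.

## 1. Introduction

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates. The best choice depends only on the contrast between treatments, which is often much simpler than the patient's baseline prognosis. A-learning (Murphy, 2003; Robins, 2004) exploits this: in a randomized trial it estimates a mean contrast without a correct baseline model. Means, however, are sensitive to outliers.

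Xiao, Zhang and Lu (2016) combined A-learning with the pinball, Huber and insensitive losses. They sought three properties: resistance to outliers, resistance to a wrong baseline, and a target such as a conditional quantile. They proved the first two when the error is conditionally independent of treatment. In that case all location criteria give the same rule. When the criteria disagree, they argued informally that the pinball estimator remains close to the quantile-optimal rule.

A small example shows the difficulty. There are two equally common types of patient, and responses are uniform on the following sets.

| | Control | Treatment | Median contrast |
|---|---|---|---|
| Type 1 | $\{1,2,6\}$ | $\{1,3,4\}$ | $+1$ |
| Type 2 | $\{3,4,5\}$ | $\{2,5,6\}$ | $+1$ |

Treatment raises the median for both types, yet each arm is uniform on $\{1,\dots,6\}$. Exchanging the arms reverses the optimal rule. An analysis that does not resolve the types sees no change.

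One might hope to repair this by choosing a smoother criterion than the median. One might also hope to repair it by design, giving both treatments repeatedly to patients with exactly the same baseline.

Earlier work does not settle either hope. Estimators of conditional quantile contrasts use estimates of the conditional quantiles themselves (Leqi and Kennedy, 2021; Kallus and Oprescu, 2022), a dependence that led Givens et al. (2024) to change the estimand. Replicated designs lead to the incidental parameter problem of Neyman and Scott (1948). For quantiles in short panels, Rosen (2012) derived bounds, and Khan and Tamer (2026) found the sharp identified set under arbitrary dependence within units. Arellano et al. (2026) and Chiang and Wu (2026) study the bias in long panels. These panel results concern quantiles and leave open whether another robust criterion avoids the problem.

In this paper we treat whole classes of criteria and all estimators at once.

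- Theorem 1 shows that every monotone criterion with bounded contamination bias fails at every fixed block size.
- Theorem 2 drops monotonicity. Among weakly continuous criteria on concentrated response laws, exactly one family works in matched pairs. It comes from the loss $1-\cos(\lambda x)$.
- Theorem 3 shows that the logarithmic block size forced by Theorem 1 has the right order for a smooth version of Huber's criterion.
- Theorem 4 treats bounded responses without monotonicity or concentration.

Section 2 sets up the problem and introduces the cosine loss. Section 3 states the results, and Section 4 discusses them. Proofs are in Appendix A.

## 2. A Framework for Learning without a Baseline Model

### 2.1 Notation and Assumptions

The covariate $X$ has a fixed atomless law with bounded support $\mathcal X\subset\mathbb R^p$. Put $\tilde X=(1,X^{\mathsf T})^{\mathsf T}$ and assume that $E\tilde X\tilde X^{\mathsf T}$ is positive definite. Let $P_{x,a}$ be the law of the potential response under treatment $a\in\{0,1\}$ given $X=x$. We observe $n$ independent units under one of two designs.

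- **Ordinary trial.** We observe $X$, a treatment $A$ randomized with known propensity, and $Y\sim P_{X,A}$.
- **Blocks of size $m\ge1$.** We observe $X$ and conditionally independent responses, $m$ from $P_{X,0}$ and $m$ from $P_{X,1}$. The case $m=1$ is that of matched pairs.

Any block design can simulate an ordinary trial by discarding responses.

Write $S_uP$ for the law $P$ shifted by $u$. A *location criterion* on a class $\mathcal P$ of laws is a real functional with $T(S_uP)=T(P)+u$. The model is

$$P_{x,0},P_{x,1}\in\mathcal P,\qquad T(P_{x,1})-T(P_{x,0})=\beta^{\mathsf T}\tilde x,\qquad \beta\in\mathcal B. \tag{1}$$

Here $\mathcal B=\{\beta:\sup_{x\in\mathcal X}|\beta^{\mathsf T}\tilde x|\le c_0\}$ for a fixed $c_0>0$. The baseline $T(P_{x,0})$ is unrestricted, and the shapes of the laws may depend measurably on $(x,a)$.

The optimal ITR is $g^{\rm opt}(x)=1\{\beta^{\mathsf T}\tilde x>0\}$. The regret of a rule $g$ is

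$$E\big[|\beta^{\mathsf T}\tilde X|\,1\{g(X)\ne g^{\rm opt}(X)\}\big].$$

This is the loss in the value $E\,T(P_{X,g(X)})$ whenever that value is finite. Let $\mathcal R_{n,m}$ be the minimax expected regret over (1), and let $r_{n,m}$ be the minimax value of $E\|\hat\beta-\beta\|$. Plug-in rules give $\mathcal R_{n,m}\le Cr_{n,m}$. We call $T$ *learnable* in a design if its minimax regret tends to zero.

Fix $0<\varepsilon<1/2$. For a law $K$, write $K_u=S_uK$. For $h>0$, define

$$\mathcal N(K,\varepsilon)=\{(1-\varepsilon)K_z+\varepsilon H:\ z\in\mathbb R,\ H\text{ any law}\},$$

$$\mathcal C(h,\varepsilon)=\{P:\ P[z-h,z+h]\ge1-\varepsilon\text{ for some }z\}.$$

The first class is the gross-error model of Huber (1964). In the second, any $z$ with the stated property is called a *center* of $P$.

We use the following standard properties (Hampel, 1971; Bickel and Lehmann, 1975).

- **(T1) Monotonicity:** $T(P)\le T(Q)$ whenever $P\le_{\rm st}Q$ in the stochastic order.
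- **(T2) Bounded bias:** $\sup_H|T\{(1-\varepsilon)K+\varepsilon H\}|<\infty$.
- **(T3) Qualitative robustness:** $T$ is weakly continuous on $\mathcal P$.

The responses of a block with laws $(P,Q)$ have joint law $v(P,Q)=P^{\otimes m}\otimes Q^{\otimes m}$. Call $b>0$ *ambiguous* if there are random pairs $(P^+,Q^+)$ and $(P^-,Q^-)$ in $\mathcal P^2$ such that

$$T(Q^\pm)-T(P^\pm)=\pm b\ \text{ a.s.},\qquad E\,v(P^+,Q^+)=E\,v(P^-,Q^-). \tag{2}$$

Thus treatment helps every unit of one population and harms every unit of another, while both produce the same responses. For the ordinary trial, the last equality is replaced by $EP^+=EP^-$ and $EQ^+=EQ^-$.

### 2.2 Existing Methods: A-learning and Robust Regression

Xiao et al. (2016) minimize

$$\sum_i M\big[Y_i-\varphi(X_i;\gamma)-\{A_i-\pi(X_i)\}\beta^{\mathsf T}\tilde X_i\big],$$

where $\varphi$ is a working baseline and $\pi$ is the propensity. Squared loss gives a form of A-learning. For their robust convex losses, the consistency theorems assume that $P_{x,1}$ is a shift of $P_{x,0}$.

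Model (1) removes that assumption. Each loss then defines its own criterion, namely the smallest minimizer of $t\mapsto\int\{M(y-t)-M(y)\}\,dP(y)$. For all three of their losses, this criterion satisfies (T1) and (T2). For the $\tau$-th quantile we need $\varepsilon<\min(\tau,1-\tau)$.

### 2.3 New Proposal: Cosine Loss for Matched Pairs

Call $\lambda$ *admissible* if $0<\lambda h<\pi/2$ and $(1-\varepsilon)\cos(\lambda h)>\varepsilon$. For $P\in\mathcal C(h,\varepsilon)$ with center $z$, define

$$T_\lambda(P)=z+\lambda^{-1}\operatorname{Arg}\int e^{i\lambda(y-z)}\,dP(y).$$

This does not depend on the choice of center (Appendix A). With paired responses $(Y_{i0},Y_{i1})$, let

$$\hat\beta_\lambda\in\arg\min_{\gamma\in\mathcal B}\ \frac1n\sum_{i=1}^n\big[1-\cos\{\lambda(Y_{i1}-Y_{i0}-\gamma^{\mathsf T}\tilde X_i)\}\big]. \tag{3}$$

The functional $T_\lambda$ is a lifted circular mean, and characteristic functions have been used in robust regression before (Chambers and Heathcote, 1981). Our contribution is to show that learnability forces this choice.

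## 3. Minimax and Asymptotic Properties

### 3.1 Impossibility: Monotone Criteria

**Theorem 1.** *Let $K$ be standard normal or have bounded support, and suppose $\operatorname{TV}(K_u,K)\le\kappa|u|$ for all $u$. Let $T$ be a location criterion on $\mathcal N(K,\varepsilon)$ satisfying (T1) and (T2). For each $m\ge1$, every*

$$0<b\le b_m:=\frac{1}{16\kappa m^2}\Big(\frac\varepsilon4\Big)^{2m}$$

*is ambiguous. Consequently, for every $n$,*

$$r_{n,m}\ge\min(b_m,c_0),\qquad \mathcal R_{n,m}\ge\tfrac12\min(b_m,c_0).$$

*The bounds for $m=1$ also hold for the ordinary trial.*

**Remarks:**

1. The theorem covers the three criteria of Section 2.2, trimmed means and the Hodges–Lehmann functional, whenever $\varepsilon$ is below the breakdown point. The bound does not depend on $T$.
2. Taking $K$ uniform on $[-h,h]$ gives the result for $\mathcal C(h,\varepsilon)$, with $b_m=h(\varepsilon/4)^{2m}/(8m^2)$.
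3. When all of $X$ is observed, the theorem rules out uniform guarantees. It does not rule out pointwise consistency through nonparametric estimation of the baseline. When the types in (2) are unrecorded, two fixed populations are exactly indistinguishable.
4. The median of paired differences is not of the form $T(Q)-T(P)$, and it can rank three treatments cyclically (compare Lumley and Gillen, 2016). Such cycles are unavoidable. Let $\Delta(P,Q)$ be antisymmetric, with $\Delta(P,S_uQ)=\Delta(P,Q)+u$. If its cyclic sum over three laws is nonzero, shifts make the three terms equal and produce a strict cycle. So a comparison without cycles equals $T(Q)-T(P)$ with $T=\Delta(K,\cdot)$. If it is also monotone with bounded bias, Theorem 1 applies.

### 3.2 Characterization: Matched Pairs

**Theorem 2.** *Let $T$ be a weakly continuous location criterion on $\mathcal C(h,\varepsilon)$, normalized by $T(\delta_0)=0$.*

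*(a) If $T$ is learnable from matched pairs, then $T=T_\lambda$ for an admissible $\lambda$.*

*(b) For every admissible $\lambda$, $T_\lambda$ is a weakly continuous location criterion. If $\lambda c_0<\pi$, then $E\|\hat\beta_\lambda-\beta\|\le Cn^{-1/2}$ uniformly over model (1) with $T=T_\lambda$.*

*(c) $T$ is not learnable from an ordinary trial.*

**Remarks:**

1. Part (b) needs no moments, densities or symmetry. Both the errors and the outliers may depend on treatment. For any $h$, $\varepsilon$ and $c_0$, all sufficiently small $\lambda$ qualify.
2. The criterion $T_\lambda$ is not monotone, since moving an outlier upward can lower it. By Theorem 1, this defect cannot be removed.

### 3.3 Growing Blocks: A Smooth Monotone Loss

The log-cosh criterion is the root $t=T(P)$ of $\int\tanh(y-t)\,dP(y)=0$. It satisfies (T1) and (T2).

**Theorem 3.** *For the log-cosh criterion on $\mathcal C(h,\varepsilon)$, there are $c,C>0$ such that, for all $n$ and $m$,*

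$$r_{n,m}\le C\big\{(nm)^{-1/2}+e^{-c\min(m,n)}\big\}.$$

Thus $m\ge C'\log n$ gives $r_{n,m}=O(n^{-1/2})$. Conversely, for every criterion covered by Theorem 1, that rate requires

$$m\ge\{1-o(1)\}\frac{\log n}{4\log(4/\varepsilon)}.$$

### 3.4 Bounded Responses: Outlier Bias versus Baseline Bias

The construction behind Theorem 1 uses an unbounded baseline. Now let $\mathcal P$ consist of all finitely supported laws on $[0,R]$. Define the *outlier bias*

$$B(T)=\sup_{z\in[0,R],\,H\in\mathcal P}\big|T\{(1-\varepsilon)\delta_z+\varepsilon H\}-z\big|.$$

The *baseline bias* $D_m(T)$ is the supremum of the ambiguous $b$, or zero if there are none.

**Theorem 4.** *(a) Suppose $T(\delta_z)=z$ and $T$ is continuous in the weights on each finite support. Then every $b>0$ with*

$$B(T)+b<\frac{R}{\pi(m+1)^{3/2}}\Big(\frac\varepsilon4\Big)^m$$

*is ambiguous. In particular, $B(T)+D_m(T)$ is at least the right side.*

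*(b) If $\varepsilon\le1/4$, some location criterion of this kind has $D_m(T)=0$ and*

$$B(T)\le32R\Big(\frac{\varepsilon}{4-7\varepsilon}\Big)^m.$$

**Remarks:**

1. The mean has $B=\varepsilon R$ and $D_1=0$. In pairs, therefore, no criterion in (a) improves on its total bias by more than a constant factor.
2. If $B(T)$ stays bounded as $R\to\infty$, then for fixed $m$ every $b>0$ eventually becomes ambiguous. Hence the concentration assumption in Theorem 2(b) cannot simply be dropped.

## 4. Discussion

The conditional independence assumption of Xiao et al. (2016) cannot be removed by choosing another convex Lipschitz loss, or by replication of fixed size, if guarantees are to be uniform over baselines. For concentrated response laws we have given two ways forward. One can match patients and accept a periodic loss, or keep a smooth monotone loss and let the blocks grow logarithmically.

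Two questions remain open. The constants in the exponents of Theorems 1 and 3 do not match. We have also not classified the nonmonotone criteria that are learnable when $m\ge2$.

## Appendix A: Proofs

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$. We use two classical facts about polynomials $f$ of degree at most $d$, where $d\ge1$.

**(F1)** There are nodes $s_0,\dots,s_d\in[0,\varepsilon]$ and weights $w_k$, independent of $f$, such that

$$f(1)=\sum_kw_kf(s_k),\qquad \sum_k|w_k|=\Lambda_d:=\mathrm{Ch}_d(2/\varepsilon-1)\le\tfrac12(4/\varepsilon)^d.$$

This is Lagrange interpolation at the Chebyshev extrema.

**(F2)** Markov's inequality: $\max_{[0,1]}\|f'\|\le2d^2\max_{[0,1]}\|f\|$.

By the Hahn–Banach theorem, both hold for polynomials with values in a normed space. Chebyshev polynomials are a familiar tool in minimax lower bounds; see Wu and Yang (2019). The first lemma uses the random-partition device of Robins and Ritov (1997).

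**Lemma 1.** *In either design, if some $b\le c_0$ is ambiguous, then for every $n$ the minimax estimation error is at least $b$ and the minimax regret is at least $b/2$.*

*Proof.* Partition $\mathcal X$ into $J$ cells of equal probability. Assign to each cell an independent copy of $(P^\pm,Q^\pm)$. This defines two priors on (1), with $\beta=(\pm b,0,\dots,0)^{\mathsf T}$.

Given that the $X_i$ occupy distinct cells, the data have the same law under both priors. Their total variation distance is therefore at most $n^2/J$. For any output, the two estimation errors sum to at least $2b$, and the two regrets sum to $b$. Let $J\to\infty$. ∎

### Proof of Theorem 1

The idea is that remote outliers can carry any prescribed signal without affecting the contrast. We use this to cancel the difference between the two populations, one layer at a time.

**Step 1: a norm on block laws.** Let $\mathcal H$ be the class of laws $H$ with $K_{-L}\le_{\rm st}H\le_{\rm st}K_L$ for some $L$. It is closed under shifts and finite mixtures. On the linear span $\mathcal V$ of $\{v(P,Q):P,Q\in\mathcal H\}$, put

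$$\|\rho\|_*=\inf\Big\{\sum_i|a_i|:\ \rho=\sum_ia_iv(P_i,Q_i),\ P_i,Q_i\in\mathcal H\Big\},$$

where the sums are finite. This norm dominates the total variation norm.

For $u\ne u'$, let $\theta=\operatorname{TV}(K_u,K_{u'})$ and

$$H_\pm=\tfrac12K_u+\frac{(K_u-K_{u'})_\pm}{2\theta}.$$

These are probability laws, and $K_u-K_{u'}=2\theta(H_+-H_-)$.

Both belong to $\mathcal H$. For bounded $K$ this is immediate. For normal $K$, use $\frac12K_u\le H_\pm\le C(K_u+K_{u'})$. When $L$ is large, the lower bound gives $H_\pm(-\infty,y]\ge\Phi(y-L)$ for $y\le L/2$. The upper bound gives $H_\pm(y,\infty)\le1-\Phi(y-L)$ for $y>L/2$. By log-concavity of normal tails, each inequality needs checking only at $y=L/2$. Hence $H_\pm\le_{\rm st}K_L$, and the other side is symmetric.

Now suppose $P,Q,Q'\in\mathcal H$ and $Q'-Q=a(K_u-K_{u'})$ with $0\le a\le1$. We claim that

$$\|v(P,Q')-v(P,Q)\|_*\le8\kappa m^2|u-u'|. \tag{4}$$

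Put $Q_t=(1-t)Q+tQ'$. The derivative of $v(P,Q_t)$ in $t$ equals $2a\theta\{f_+'(0)-f_-'(0)\}$, where

$$f_\pm(r)=v\big(P,(1-r)Q_t+rH_\pm\big).$$

These polynomials have degree at most $m$ and norm at most one on $[0,1]$. By (F2), the derivative has norm at most $8\theta m^2$. Integrating over $t$ proves (4).

**Step 2: approximating an arbitrary block law.** Fix $P,Q\in\mathcal H$ and $0<b\le b_m$. Take the nodes and weights of (F1) with $d=2m$, and set

$$P_k=(1-s_k)K_{-y}+s_kP,\qquad Q_k(u)=(1-s_k)K_{u-y}+s_kQ.$$

These laws lie in $\mathcal N(K,\varepsilon)\cap\mathcal H$. For every $y$, (F1) gives

$$v(P,Q)=\sum_kw_k\,v\big(P_k,Q_k(0)\big). \tag{5}$$

By (T1) and (T2), the limit $\ell_k=\lim_{y\to\infty}T\{(1-s_k)K+s_kK_y\}$ exists and is finite. Both $P$ and $Q$ lie stochastically between shifts of $K$. Monotonicity and equivariance therefore give, for fixed $u$,

$$T(P_k)+y\to\ell_k,\qquad T\{Q_k(u)\}+y-u\to\ell_k\qquad(y\to\infty).$$

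Thus $g_k(u):=T\{Q_k(u)\}-T(P_k)$ tends to $u$.

For $a>0$ we have $Q_k(u)\le_{\rm st}Q_k(u+a)\le_{\rm st}S_aQ_k(u)$. Hence $g_k$ is 1-Lipschitz. For one sufficiently large $y$, there are therefore $u_k^\pm\in[-2b,2b]$ with $g_k(u_k^\pm)=\pm b$ for all $k$.

Write $v_k^\pm=v(P_k,Q_k(u_k^\pm))$. By (4) and (5), for every choice of signs $\sigma_k$,

$$\Big\|v(P,Q)-\sum_kw_kv_k^{\sigma_k}\Big\|_*\le16\kappa m^2b\,\Lambda_{2m}\le\tfrac12. \tag{6}$$

**Step 3: exact cancellation.** Given a nonzero $\rho\in\mathcal V$, write $\rho=\sum_ia_iv(P_i,Q_i)$ with $\sum_i|a_i|\le\frac32\|\rho\|_*$. Apply (6) to each term, choosing $\sigma_k$ to be the sign of $a_iw_k$. This gives

$$\rho=M^+-M^-+\rho',\qquad \|\rho'\|_*\le\tfrac34\|\rho\|_*.$$

Here $M^\pm$ is a nonnegative combination of block laws from $\mathcal N(K,\varepsilon)^2$ with contrast exactly $\pm b$. Their combined mass is at most $\frac32\Lambda_{2m}\|\rho\|_*$.

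Start with $\rho=-v(K,K_b)$ and repeat the construction on successive remainders. The masses are summable and the remainders tend to zero in total variation. Hence

$$v(K,K_b)+\sum_jM_j^+=\sum_jM_j^-.$$

Both sides have the same finite mass, which is at least one. Every component on the left has contrast $b$, and every component on the right has contrast $-b$. Normalizing gives (2), and Lemma 1 completes the proof. ∎

### A separation lemma

For a finite set $\mathcal Y$, let $\Delta(\mathcal Y)$ be the simplex of laws on it. For $l<r$, put $Q_q=(1-q)\delta_l+q\delta_r$. Suppose these laws lie in $\mathcal P$, and $T(Q_q)$ is continuous in $q$ with endpoint values $l$ and $r$. Then

$$q(t)=\min\{q\in[0,1]:T(Q_q)=t\},\qquad l\le t\le r,$$

is strictly increasing.

**Lemma 2.** *If $b$ is not ambiguous, there is a function $F(P,q)$ on $\Delta(\mathcal Y)\times[0,1]$, not identically zero and polynomial of degree at most $m$ in each argument, such that*

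$$F\big(P,q(T(P)-b)\big)\le0\le F\big(P,q(T(P)+b)\big)$$

*for all $P\in\Delta(\mathcal Y)\cap\mathcal P$ with $l+b\le T(P)\le r-b$.*

*Proof.* We may assume that such $P$ exist. The two sets of block laws $v(P,Q_{q(T(P)\pm b)})$ have disjoint convex hulls. They lie in the finite-dimensional affine hull of all $v(P,Q_q)$ with $P\in\Delta(\mathcal Y)$ and $q\in[0,1]$. A nonconstant affine function on that hull separates them weakly. Compose it with $v$. ∎

The function $F$ plays the role of a moment condition free of the unit effect, as in Bonhomme (2012).

### Proof of Theorem 2

Write $\mathcal C=\mathcal C(h,\varepsilon)$ and $\phi_P=\int e^{i\lambda y}\,dP(y)$.

**Part (b).** If $z$ is a center of $P$, then

$$\operatorname{Re}(e^{-i\lambda z}\phi_P)\ge\rho_0:=(1-\varepsilon)\cos(\lambda h)-\varepsilon>0.$$

So the value defining $T_\lambda(P)$ lies within $\pi/(2\lambda)$ of $z$. Two centers differ by at most $2h<\pi/\lambda$, since $\varepsilon<1/2$. The resulting values differ by less than $2\pi/\lambda$ and are congruent modulo $2\pi/\lambda$. They are therefore equal. Equivariance is clear.

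If $P_j\to P$ weakly, centers of $P_j$ are bounded by tightness, and every limit point of them is a center of $P$. Since $\phi_{P_j}\to\phi_P$, weak continuity follows.

Let $L_n$ be the objective in (3), and let $L=EL_n$. Conditional independence gives

$$E\big[e^{i\lambda(Y_1-Y_0)}\mid X\big]=\rho(X)e^{i\lambda\beta^{\mathsf T}\tilde X},\qquad\rho(X)\ge\rho_0^2.$$

For $\gamma\in\mathcal B$ we have $\lambda|(\gamma-\beta)^{\mathsf T}\tilde X|\le2\lambda c_0<2\pi$. Hence

$$L(\gamma)-L(\beta)=E\,\rho(X)\big[1-\cos\{\lambda(\gamma-\beta)^{\mathsf T}\tilde X\}\big]\ge c\|\gamma-\beta\|^2.$$

Since $L_n(\hat\beta_\lambda)\le L_n(\beta)$, it follows that $c\|\hat\beta_\lambda-\beta\|\le\sup_{\mathcal B}\|\nabla(L_n-L)\|$. The summands of $\nabla L_n$ are uniformly bounded and Lipschitz on the compact convex set $\mathcal B$. Dudley's entropy bound shows that the supremum has expectation $O(n^{-1/2})$, uniformly over (1).

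**Part (a).** By Lemma 1, no $b\le c_0$ is ambiguous. We use Lemma 2 with $m=1$ and $(l,r)=(-h,h)$. Let $\mathcal E$ be the set of continuity points of $q(\cdot)$ in $(-h,h)$. It omits at most countably many points. Steps 1 and 2 are a local analogue of the ratio representation of transitive bilinear preferences (Fishburn, 1983).

*Step 1: linear equations for the level sets.* Fix a finite $\mathcal Y\supset\{-h,h\}$. The function in Lemma 2 has the form $F(P,q)=\int(f+qg)\,dP$, with $(f,g)\ne0$. Normalize $(f,g)$ to unit length and take a convergent subsequence as $b\downarrow0$. For the limit, put $\psi_t=f+q(t)g$. Then

$$\int\psi_t\,dP=0\quad\text{whenever }P\in\Delta(\mathcal Y)\cap\mathcal C\text{ and }T(P)=t\in\mathcal E. \tag{7}$$

*Step 2: uniqueness and boundedness.* Fix $|t|<h$. By weak continuity at $\delta_{\pm h}$, there is $s\in(0,\varepsilon]$ such that, for all $y\in\mathbb R$,

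$$T\{(1-s)\delta_{-h}+s\delta_y\}<t<T\{(1-s)\delta_h+s\delta_y\}.$$

So for each $y$, some law $(1-s)Q_{q'}+s\delta_y$ has criterion $t$. Any function $\psi$ on $\mathcal Y$ that integrates to zero on the level set $\{T=t\}$ therefore satisfies

$$|\psi(y)|\le s^{-1}\max|\psi(\pm h)|,\qquad\{1-q(t)\}\psi(-h)+q(t)\psi(h)=0. \tag{8}$$

Such functions are determined by their values at $\pm h$, and they form a space of dimension at most one.

Apply the second relation to $\psi_t$ for $t\in\mathcal E$. It is a polynomial identity in $q(t)$ valid at infinitely many values. Thus $\psi_t(-h)=-aq(t)$ and $\psi_t(h)=a\{1-q(t)\}$ for a constant $a$. If $a=0$, then (8) gives $f=g=0$. We may therefore rescale so that $a=1$.

By uniqueness, the pairs $(f,g)$ agree across different sets $\mathcal Y$. They define functions on $\mathbb R$, which are bounded by (8). They satisfy

$$f(-h)=0,\qquad f(h)=1,\qquad g(\pm h)=-1.$$

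In particular, $W=\operatorname{span}(f,g)$ has dimension two.

*Step 3: translation invariance.* Let $W_t$ be the space of functions on $\mathbb R$ that integrate to zero against every finitely supported $P\in\mathcal C$ with $T(P)=t$. For $t\in\mathcal E$, it is spanned by $\psi_t$. By equivariance, $W_t$ is the translate of $W_0$ by $t$.

Hence $W_0$ is spanned by one function $\psi$, and any two translates $\psi(\cdot-t)$ with distinct $t\in\mathcal E$ span $W$. For $|u|<h$, choose two such $t$ in $\mathcal E\cap(\mathcal E-u)$. This shows that $W$ is invariant under translation by $u$, and hence under all translations.

Translations preserve the supremum norm on $W$, so they preserve some inner product on it. Each translation is the square of another, so each acts as a rotation. Therefore $W=\operatorname{span}(\operatorname{Re}\chi,\operatorname{Im}\chi)$ for a homomorphism $\chi$ from $\mathbb R$ to the unit circle.

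Since $T(\delta_0)=0$, we have $\psi(0)=0$. Thus $\psi$ is a multiple of $\operatorname{Im}\chi$, and

$$\operatorname{Im}\int\chi\{y-T(P)\}\,dP(y)=0 \tag{9}$$

for every finitely supported $P\in\mathcal C$.

For $|t|<h$, the number $\zeta(t)=\int\chi\,dQ_{q(t)}$ is nonzero, because $g\in W$ has integral $-1$. By (9), $\chi(2t)=\zeta(t)^2/|\zeta(t)|^2$. Since $q(\cdot)$ is monotone, $\chi$ is measurable on an interval, and hence on $\mathbb R$. A measurable character has the form $\chi(y)=e^{i\lambda y}$. As $\dim W=2$, we may take $\lambda>0$.

*Step 4: identifying $T$.* By weak continuity, (9) extends to all of $\mathcal C$. Suppose $\phi_P=0$ for some $P$ with center $z$. Apply (9) to $(1-s)P+s\delta_y$ with $|y-z|\le h$, and let $s\downarrow0$. This gives $\sin\{\lambda(y-T(P))\}=0$ for an interval of $y$, which is impossible.

Thus $\phi_Pe^{-i\lambda T(P)}$ is real and never zero. It is positive, by continuity along the segment from $\delta_z$ to $P$.

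If $\lambda h\ge\pi/2$, the uniform law on $\{\pm\pi/(2\lambda)\}$ would have $\phi_P=0$. If instead $(1-\varepsilon)\cos(\lambda h)\le\varepsilon$, the law $(1-s)Q_{1/2}+s\delta_{\pi/\lambda}$ would have $\phi_P=0$ for some $s\le\varepsilon$. Hence $\lambda$ is admissible.

Finally, $T-T_\lambda$ takes values in $(2\pi/\lambda)\mathbb Z$, is continuous along the same segments, and vanishes at point masses. So $T=T_\lambda$.

**Part (c).** By (a), it suffices to treat $T_\lambda$. Fix $0<b\le c_0$. Let $G$ be uniform on an interval so long that $\operatorname{TV}(S_bG,S_{-b}G)\le\varepsilon/(1-\varepsilon)$. Then there are laws $H^\pm$ with

$$(1-\varepsilon)S_bG+\varepsilon H^+=(1-\varepsilon)S_{-b}G+\varepsilon H^-.$$

Convolve $G$, $H^+$ and $H^-$ with the uniform law on $[0,2\pi/\lambda]$. The identity persists, and now $\phi_{H^\pm}=0$.

Draw $Z\sim G$, and set $P^\pm=\delta_Z$ and $Q^\pm=(1-\varepsilon)\delta_{Z\pm b}+\varepsilon H^\pm$. The contrasts are $\pm b$ and the arm marginals agree. Lemma 1 applies. ∎

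### Proof of Theorem 3

We use Taylor-series bias reduction with sample splitting, as in Koltchinskii and Li (2023). Since $\mathcal B$ is bounded, we may assume that $m$ exceeds a constant.

For a complex measure $\mu$ of total mass zero, let $\|\mu\|=\sup_y|\mu(-\infty,y]|$. For an empirical law $\hat P$ of $N$ observations from $P$, the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\Pr(\|\hat P-P\|>x)\le2e^{-2Nx^2},\qquad E\|\hat P-P\|^2\le1/N.$$

**Step 1: analyticity.** Fix $\varepsilon'\in(\varepsilon,1/2)$ and $P_*\in\mathcal C(h,\varepsilon')$. The root $T(P_*)$ is within a constant distance of any center. Hence $\int\tanh'\{y-T(P_*)\}\,dP_*\ge c$.

On the strip $|\operatorname{Im}t|\le1$, both $\tanh''(y-t)$ and the total variation of $y\mapsto\tanh(y-t)$ are uniformly bounded. So on a complex disc about $T(P_*)$ of fixed radius at most one,

$$\Big|\int\tanh(y-t)\,dP_*\Big|\ge\frac c2|t-T(P_*)|,\qquad\Big|\int\tanh(y-t)\,d\mu\Big|\le C\|\mu\|.$$

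By Rouché's theorem, for $\|\mu\|$ below a fixed radius, the equation for $P_*+\mu$ has exactly one root in the disc. This root is holomorphic in $\mu$ and real for real $\mu$. Cauchy's estimate and polarization give a constant $\Gamma\ge1$ such that, for $\|\mu\|<1/\Gamma$,

$$T(P_*+\mu)=T(P_*)+\sum_{k\ge1}L_k^{P_*}(\mu,\dots,\mu). \tag{10}$$

The multilinear forms satisfy $|L_k^{P_*}(\mu_1,\dots,\mu_k)|\le\Gamma^k\prod_j\|\mu_j\|$ for all arguments. By implicit differentiation, each is a finite sum of products of integrals of bounded functions. Expectations therefore pass through independent arguments.

**Step 2: a pseudo-response for each block.** In arm $a$, let $\hat P_a$ be the empirical law of the first $\lfloor m/2\rfloor$ responses. Put $J=\lfloor c_1m\rfloor$, with $c_1$ chosen below. For each $k\le J$, form $k$ disjoint groups of size $\lfloor m/(2k)\rfloor\ge m/(4k)$ from the remaining responses. Call their empirical laws $\hat P_{ak1},\dots,\hat P_{akk}$. Set

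$$U_a=\sum_{k=1}^JL_k^{\hat P_a}(\hat P_{ak1}-\hat P_a,\dots,\hat P_{akk}-\hat P_a)$$

if $\hat P_a\in\mathcal C(h,\varepsilon')$, and $U_a=0$ otherwise. Define

$$Z=\big[T(\hat P_1)-T(\hat P_0)\big]_{c_0+2}+U_1-U_0,$$

where the bracket denotes truncation to $[-c_0-2,c_0+2]$.

Condition on $X$. Let $d_a=\|\hat P_a-P_{X,a}\|$ and $\eta=\min\{(\varepsilon'-\varepsilon)/2,\,1/(8\Gamma)\}$. The event $\mathcal G=\{d_0,d_1\le\eta\}$ has probability at least $1-4e^{-m\eta^2/2}$. Choose $c_1>0$ so small that

$$\Gamma^2(2\eta^2+8c_1)\le\tfrac14,\qquad(2\Gamma)^{2c_1}\le e^{\eta^2/4}.$$

On $\mathcal G$, expansion (10) applies at $\hat P_a$ and gives $|T(\hat P_a)-T(P_{X,a})|\le2\Gamma d_a\le1$. So no truncation occurs. Given the first halves, $U_a$ has mean $T(P_{X,a})-T(\hat P_a)+O(2^{-J})$. Its $k$-th term has conditional $L^2$ norm at most

$$\{\Gamma^2(2d_a^2+8k/m)\}^{k/2}\le2^{1-k}\,\Gamma(2d_a^2+8k/m)^{1/2}.$$

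These bounds sum to $O(d_a+m^{-1/2})$.

Off $\mathcal G$, we have $|Z|\le c_0+2+2(2\Gamma)^J$. This event contributes $O(e^{-m\eta^2/4})$ to the first two moments. Altogether,

$$|E(Z\mid X)-\beta^{\mathsf T}\tilde X|\le Ce^{-cm},\qquad\operatorname{Var}(Z\mid X)\le C/m.$$

**Step 3: regression.** Regress the $Z_i$ on $\tilde X_i$ by least squares if the empirical Gram matrix is at least half its expectation. Otherwise return zero, an event of probability at most $Ce^{-cn}$. The two moment bounds give the stated risk. ∎

### Proof of Theorem 4

**Part (a).** Suppose $b$ is not ambiguous, and write $B=B(T)$. Take any $w>B+b$. Put

$$N=\lfloor R/(2w)\rfloor,\qquad z_j=(2j-1)w,\qquad\mathcal Y=\{z_1,\dots,z_N\}.$$

We show that

$$N\le\pi m\sqrt{m+1}\,\Lambda_m. \tag{11}$$

Assume $N\ge1$, and obtain $F$ from Lemma 2 with $(l,r)=(0,R)$. The intervals

$$I_j=[q(z_j-B-b),\ q(z_j+B+b)]$$

are disjoint. Let $\Delta_j=(1-\varepsilon)\delta_{z_j}+\varepsilon\Delta(\mathcal Y)$. Every $P\in\Delta_j$ has $|T(P)-z_j|\le B$, so $F(P,\cdot)$ has a zero in $I_j$.

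Factor $F(P,q)=a(q)F_0(P,q)$, where $F_0(\cdot,q)$ is not identically zero for any real $q$. Let $d_1$ and $d_2$ be the degrees of the two factors in $q$, so that $d_1+d_2\le m$.

The functions $F_0(\cdot,q)$ on $\Delta(\mathcal Y)$ span a space of dimension at most $m+1$. By John's theorem, this space has a Euclidean norm with $\|f\|_\infty\le|f|\le\sqrt{m+1}\,\|f\|_\infty$. Consider the spherical curve

$$\xi_q=F_0(\cdot,q)/|F_0(\cdot,q)|,\qquad0\le q\le1.$$

By Crofton's formula, its length is $\pi$ times its mean number of crossings of a uniformly random hyperplane through the origin. Almost every such hyperplane is crossed at most $d_2$ times. The length is therefore at most $\pi d_2$.

At least $N-d_1$ of the intervals $I_j$ contain no zero of $a$. Fix one of them and a point $q\in I_j$. We have $\|\xi_q\|_\infty\ge(m+1)^{-1/2}$. Apply (F1) along the segment from $\delta_{z_j}$ to a maximizer of $|\xi_q(\cdot)|$. This gives $P\in\Delta_j$ with

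$$|\xi_q(P)|\ge\frac1{\Lambda_m\sqrt{m+1}}.$$

For this $P$, some $q'\in I_j$ has $\xi_{q'}(P)=0$. So the curve has length at least $1/(\Lambda_m\sqrt{m+1})$ over $I_j$. Summing gives $N-d_1\le\pi d_2\sqrt{m+1}\,\Lambda_m$, which implies (11).

By (11) and (F1),

$$w>\frac R{2(N+1)}\ge\frac{R}{\pi(m+1)^{3/2}}\Big(\frac\varepsilon4\Big)^m.$$

Letting $w\downarrow B+b$ proves (a).

**Part (b).** For $\eta>0$, define

$$\omega(p)=p\{2+\mathrm{Ch}_{m-1}(2p/\varepsilon-1)\},\qquad V_j(P)=\int t^j\,\omega(P[t-\eta,t+\eta])\,dt\quad(j=0,1).$$

Since $\omega(p)\ge p$ on $[0,1]$, we have $V_0\ge2\eta$. Thus $T=V_1/V_0$ is a location criterion, is continuous in the weights, and satisfies $T(\delta_z)=z$.

The polynomial $\omega$ has degree $m$ and no constant term. Also,

$$P[t-\eta,t+\eta]^k=E\prod_{i\le k}1\{|Y_i-t|\le\eta\}.$$

Hence each $V_j$ has a bounded unbiased estimator based on $m$ responses. So some bounded statistic of a block has expectation

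$$V_1(Q)V_0(P)-V_1(P)V_0(Q)=V_0(P)V_0(Q)\{T(Q)-T(P)\}.$$

Its expectation would have opposite signs under the two mixtures in (2). Therefore $D_m(T)=0$.

Now let $P=(1-\varepsilon)\delta_z+\varepsilon H$. For $|t-z|\le\eta$, the weight $\omega(P[t-\eta,t+\eta])$ is at least $(1-\varepsilon)\mathrm{Ch}_{m-1}(2/\varepsilon-3)$. Elsewhere it is at most $3\varepsilon H[t-\eta,t+\eta]$, whose integral is $6\varepsilon\eta$. Using $\mathrm{Ch}_k(x)\ge\frac12(2x-1)^k$ for $x\ge1$, we obtain

$$|T(P)-z|\le\eta+\frac{3\varepsilon(R+\eta)}{(1-\varepsilon)\mathrm{Ch}_{m-1}(2/\varepsilon-3)}\le\eta+8(4-7\varepsilon)(R+\eta)\Big(\frac\varepsilon{4-7\varepsilon}\Big)^m.$$

A sufficiently small $\eta$ gives the claim. ∎
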